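# A uniform second-order necessary condition for $C^{1,1}$ problems in 2-smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $E$ be a separable 2-smooth Banach space, such as a separable Hilbert space or $L_p(0,1)$ with $2\le p<\infty$. We prove that, for every $\varepsilon>0$, every neighbourhood of a local minimum of a $C^{1,1}$ function $f$ on $E$ contains a point $z$ of twice Gateaux differentiability with $f''(z)[v,v]\ge-\varepsilon\|v\|^2$ for all $v$ at once. For problems on $E$ with finitely many $C^{1,1}$ constraints, we use this to strengthen the necessary condition of Georgiev and Zlateva and to remove its regularity assumption. The multipliers can be chosen so that Hessians of the Lagrangian satisfy the same uniform estimate on subspaces of codimension at most the number of active constraints. In $\ell_2$ the new condition can exclude a point at which all weak* limits of Hessians are positive definite. It fails in $\ell_p$ and $L_p(0,1)$ for $1\le p<2$.

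## 0 Introduction.

The starting point of this paper is the work of P.G. Georgiev and N.P. Zlateva [7], who carried the generalized Hessian matrix of [8] over to $C^{1,1}$ functions on Banach spaces with separable dual. Their set $\partial^2f(x_0)$ is generated by weak* limits of Hessians $f''(z)$ as $z\to x_0$. Their necessary condition [7, Theorem 2.4] assumes that the equality constraints are regular. It says that, for each critical direction $h$, suitable multipliers and generalized Hessians give a nonnegative value at $(h,h)$.

Other generalized Hessians were studied in [12], and conditions with Fréchet and limiting second-order subdifferentials were obtained in [1], [2], [10]. These also evaluate a generalized derivative at $x_0$ in one direction at a time. In infinite dimensions this loses information, because the negative directions of $f''(z)$ may tend weakly to zero as $z\to x_0$.

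In $\mathbf R^n$, Jensen's lemma [9] gives points near a minimum at which the whole Hessian is almost positive semidefinite. Its proof uses Lebesgue measure, and P.-L. Lions [11] applies it in Hilbert spaces through a reduction to finite dimensions. The Borwein–Preiss principle [6] gives quadratic minorants in all directions, but not at points where $f''$ is known to exist. For twice differentiable data, A.V. Arutyunov [3], [4] dispensed with regularity and bounded the index of the Hessian of the Lagrangian at $x_0$.

Our aim is a condition for $C^{1,1}$ data which is uniform in the direction. In a separable 2-smooth space we find, near any local minimum, points where $f''(z)\ge-\varepsilon\|\cdot\|^2$ on the whole space (Theorem 1.5). We know of no earlier proof of this, even in $\ell_2$. Such points can form a Gaussian null set (Example 1.8).

The main result, Theorem 2.3, holds in the same spaces with no regularity assumption. It shows that the inequality of [7, Theorem 2.4] is satisfied by multipliers whose Lagrangian obeys this uniform estimate on subspaces of codimension at most the number of active constraints. In the remaining spaces considered in [7], the estimate holds in the norm of a densely embedded separable 2-smooth space (Corollary 2.4), so their theorem is contained in ours. Example 2.6 shows that the improvement is strict. Example 1.7 shows that among the spaces $\ell_p$ and $L_p(0,1)$, $1\le p<\infty$, Theorems 1.5 and 2.3 hold exactly for $p\ge2$. We do not characterize all spaces in which they hold.

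The proof of Theorem 1.5 combines Hopf's exponential barrier with the idea of D. Preiss [13] of nearly maximizing a derivative over shrinking sets. The work closest in method is that of Z. Wang [15], who optimizes second-order support functions to prove that continuous convex functions on separable 2-smooth spaces are densely twice differentiable. For $C^{1,1}$ functions such density was already known, and our problem is to control the sign of the Hessian. The auxiliary scalar variable in Lemma 2.2 is adapted from Arutyunov's method [4].

## 1 Definitions and a second-order variational principle.

All spaces are real. Open and closed balls are written $B(x,r)$ and $B[x,r]$. A function is $C^{1,1}$ if its Fréchet derivative is locally Lipschitz. We denote by $G(f)$ the set of points $z$ at which $f'$ is Gateaux differentiable in the norm of $E^*$, and we regard $f''(z)$ as a bilinear form. Put
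$$R_f(x,y)=f(y)-f(x)-f'(x)[y-x].$$
If $f'$ is $M$-Lipschitz on $[x,y]$, then $|R_f(x,y)|\le\frac M2\|y-x\|^2$. Quadratic forms are always continuous, and for such a form $R_q(x,y)=q(y-x)$.

Suppose that $E^*$ is separable. Following [7], $\partial^2f(x)$ is the weak* closed convex hull of the pointwise limits of sequences $f''(z_n)$ with $G(f)\ni z_n\to x$. By [7, Propositions 1.2, 1.7 and formula (1.2)], it is nonempty, convex and weak* compact, and
$$\max_{L\in\partial^2f(x)}L[h_1,h_2]=\limsup_{y\to x,\ t\downarrow0}t^{-1}\big(f'(y+th_1)-f'(y)\big)[h_2].$$
Taking $(h_1,h_2)=(h,\pm h)$ and integrating along $[x,x+th]$, we obtain:

(1.1) every cluster value of $2t^{-2}R_f(x,x+th)$ as $t\downarrow0$ equals $L[h,h]$ for some $L\in\partial^2f(x)$.

**Definition 1.1** *A Banach space is 2-smooth if it has an equivalent norm whose square has a Lipschitz derivative.*

Such spaces are reflexive. Until Example 1.7, $E$ is separable and 2-smooth and carries a norm of this kind. Our theorems do not depend on the choice of an equivalent norm.

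**Proposition 1.2** (Stegall [14]) *Let $D\subset E$ be closed, bounded and convex. Let $u:D\to(-\infty,+\infty]$ be lower semicontinuous, bounded below and finite somewhere. Then there are $a\in E^*$ of arbitrarily small norm such that $u+a$ attains its minimum on $D$.*

If $\inf u<0$ and $a$ is small enough, then $u<0$ at the minimum point.

Let $\mathcal T$ be the space of functions $\phi:E\to\mathbf R$ such that $\phi'$ is Lipschitz on $E$ and $G(\phi)=E$. It is complete for the seminorm $\operatorname{Lip}\phi'$. Indeed, after subtracting affine functions, a Cauchy sequence converges together with its derivatives on bounded sets. The difference quotients of the derivatives converge uniformly with respect to the increment, so Gateaux differentiability is preserved.

**Lemma 1.3** *There is a convex $N\in\mathcal T$ with $N(0)=0$, $N'(0)=0$ and $N(v)\ge\min\{\|v\|^2,\|v\|^3\}$.*

**Proof.** We use a known averaging construction (see [15, Lemma 2.7]). Let $\{d_i\}_{i\ge1}$ be dense in the unit sphere, and let $\tau_i$ be independent random variables with a smooth even density supported in $[-1,1]$. Put
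$$\xi=\sum_i2^{-i-1}\tau_id_i,\qquad N_0(v)=\mathbf E\big(\|v+\xi\|^2-\|\xi\|^2\big).$$
The function $N_0$ is convex and even, $N_0(0)=0$, and $N_0'$ is Lipschitz. Hence $N_0\ge0$ and $N_0'(0)=0$. Also $N_0(v)\ge\|v\|^2-\frac14\ge\frac12\|v\|^2$ for $\|v\|\ge1$.

A shift of $v$ along $d_i$ can be transferred to the density of $\tau_i$. Thus $N_0'$ has a norm continuous derivative along each $d_i$. Its directional derivative therefore exists and is linear on the span of the $d_i$. Since this span is dense and $N_0'$ is Lipschitz, $N_0\in\mathcal T$.

Set $N(v)=16\sum_{j\ge0}8^{-j}N_0(2^jv)$. The series converges in $\mathcal T$. For $\|v\|\ge1$ the first term gives the required bound. For $0<\|v\|<1$ use the term with $1\le2^j\|v\|<2$. ∎

We fix this $N$ and put $\nu=\operatorname{Lip}N'$. The next lemma raises a quadratic minorant in one direction, at a cost which is an arbitrarily small fraction of the gain.

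**Lemma 1.4** *For all $M,\delta,P,\beta>0$ there is $\gamma>0$ with the following property. Suppose that $u'$ is $M$-Lipschitz on a neighbourhood of $B[x,r]$, that $R_u(x,\cdot)\ge0$ on $B[x,r]$, and that for some unit vector $e$*
$$\limsup_{t\downarrow0}t^{-2}R_u(x,x+te)>\delta.$$
*Then there are points $y$ arbitrarily close to $x$, each with a function $\psi\in\mathcal T$ and a quadratic form $p\ge0$, such that:*

*a) $R_{u+\psi}(y,\cdot)\ge0$ on $B[x,r]$, and $R_{u+\psi-p}(y,\cdot)\ge0$ near $y$;*

*b) $R_\psi(y,w)\ge\gamma N(w-y)$ for all $w\in E$;*

*c) $\operatorname{Lip}\psi'\le\beta$ and $p(e)\ge P\operatorname{Lip}\psi'+\gamma$.*

**Proof.** Put $c=\min\{\frac12,\frac{\delta}{8M}\}$ and $D=2+4\nu c^{-2}+\nu$. Choose $\Gamma>0$, and then $\sigma>0$, so that
$$\Gamma c^2/2\ge PD+1,\qquad \sigma\exp\Gamma\le\delta/2,\qquad \sigma\Gamma D\exp\Gamma\le\beta.$$
Set $\gamma=\sigma\Gamma$.

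We may assume that $x=0$, $u(0)=0$ and $u'(0)=0$. Let $u_t(v)=t^{-2}u(tv)$, where $t<r/4$ is an arbitrarily small positive number with $u_t(e)>\delta$. Since $\|u_t'\|\le2M$ on $B[0,2]$, we have $u_t\ge\delta/2$ on $B[e,2c]$.

Take $s\in E^*$ with $\|s\|=s(e)=1$ and define
$$\rho(v)=1-(1-s(v))^2-N\big((v-s(v)e)/c\big).$$
Then $\rho\in\mathcal T$ is concave, $\rho\le1$, $\rho(0)=0$, $\operatorname{Lip}\rho'\le D-\nu$ and $\rho'(v)[e]=2(1-s(v))$.

Consider $H=u_t-\sigma(\exp(\Gamma\rho)-1)$ on $B[0,r/t]$. As $H(0)=0$ and $H'(0)[e]<0$, it takes negative values. By Proposition 1.2, a linear perturbation of $H$ attains its minimum at a point $w$ with $H(w)<0$.

Since $u_t\ge0$, we have $\rho(w)>0$. Hence $|1-s(w)|<1$, $\|w-s(w)e\|<c$ and $\|w\|<3$, so $w$ is an interior point. Moreover $u_t(w)<\sigma\exp\Gamma\le\delta/2$, so $\|w-e\|>2c$. Consequently
$$|\rho'(w)[e]|=2|1-s(w)|>2c.\tag{1.2}$$

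Put $\kappa=\sigma\Gamma\exp(\Gamma\rho(w))$ and $\Delta=\rho(v)-\rho(w)$. Then $\gamma\le\kappa\le\beta/D$. The inequality $R_H(w,v)\ge0$ can be written as
$$R_{u_t-\kappa\rho}(w,v)\ge\frac\kappa\Gamma\big(\exp(\Gamma\Delta)-1-\Gamma\Delta\big)\ge0,\qquad v\in B[0,r/t].\tag{1.3}$$
For $v$ near $w$, the middle expression is at least
$$\frac{\kappa\Gamma}4\Delta^2\ge\frac{\kappa\Gamma}8\big(\rho'(w)[v-w]\big)^2-\frac{\kappa\Gamma}4R_\rho(w,v)^2,\tag{1.4}$$
and the last term is $O(\|v-w\|^4)$.

Define
$$y=tw,\qquad \psi=-\kappa t^2\rho(\cdot/t)+\kappa N(\cdot-y),\qquad p(v)=\frac{\kappa\Gamma}8\big(\rho'(w)[v]\big)^2.$$
Then $\|y\|<3t$. Assertion a) follows by rescaling (1.3) and (1.4), because $N(v)\ge\|v\|^3$ near $0$ absorbs the quartic error. Assertion b) follows from the concavity of $\rho$. Finally, $\operatorname{Lip}\psi'\le\kappa D\le\beta$, and (1.2) gives $p(e)\ge\kappa\Gamma c^2/2\ge P\kappa D+\kappa$. This proves c). ∎

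**Theorem 1.5** *Let $E$ be a separable 2-smooth Banach space, and let $f$ be $C^{1,1}$ near a point $x_0$ of local minimum. For every $\varepsilon>0$ there is $z\in G(f)\cap B(x_0,\varepsilon)$ such that*
$$f''(z)[v,v]\ge-\varepsilon\|v\|^2\qquad\forall v\in E.$$

**Proof.** Choose an open ball $U_0\subset B(x_0,\varepsilon)$ centred at $x_0$ on which $f\ge f(x_0)$ and $f'$ is $l$-Lipschitz. Put $M=l+\varepsilon$.

Call $(x,\phi,q)$ a *contact* if $x\in U_0$, $\phi\in\mathcal T$, $\operatorname{Lip}\phi'\le\varepsilon$, $q\ge0$ is a quadratic form, and $R_{f+\phi-q}(x,\cdot)\ge0$ near $x$. For a contact, $q\le\frac M2\|\cdot\|^2$. The Cauchy–Schwarz inequality gives $\operatorname{Lip}q'\le M$, so $(f+\phi-q)'$ is $2M$-Lipschitz on $U_0$.

Let $S$ be a countable dense subset of the unit sphere, and let $\{e_n\}_{n\ge1}$ list each element of $S$ infinitely often.

*Construction.* Start with $\phi_0=0$, $q_0=0$ and $\varepsilon_0=\varepsilon$. We construct contacts $(x_n,\phi_n,q_n)$, open balls $U_n$ centred at $x_n$, and numbers $\varepsilon_n>0$ such that $\operatorname{Lip}\phi_n'+\varepsilon_n\le\varepsilon$ and
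$$R_{f+\phi_n-q_j}(x_n,\cdot)\ge0\ \text{ on }U_j,\qquad0\le j\le n.\tag{1.5}$$

Suppose this is done up to $n-1$. Let $\mathcal S_n$ consist of the contacts $(x,\phi,q)$ for which
$$x\in U_{n-1},\qquad q\ge q_{n-1},\qquad\operatorname{Lip}(\phi-\phi_{n-1})'\le\varepsilon_{n-1},$$
$$R_{f+\phi-q_j}(x,\cdot)\ge0\ \text{ on }U_j,\qquad0\le j<n.\tag{1.6}$$
Put $P_n=2M/\varepsilon_{n-1}$ and define on $\mathcal S_n$
$$V_n(x,\phi,q)=q(e_n)-P_n\operatorname{Lip}(\phi-\phi_{n-1})'.$$
The preceding contact belongs to $\mathcal S_n$, so $0\le\sup V_n\le M/2$. Let $\gamma_n$ be given by Lemma 1.4 for the constants $2M,\ 1/n,\ P_n,\ \varepsilon_{n-1}/2$.

Choose $(x_n,\phi_n,q_n)\in\mathcal S_n$ at which $V_n\ge0$ and $V_n>\sup V_n-\gamma_n/2$. The first inequality gives
$$\operatorname{Lip}(\phi_n-\phi_{n-1})'\le\varepsilon_{n-1}/4.$$
Set $\varepsilon_n=\min\{\varepsilon_{n-1}/4,\ \gamma_n/(2P_n)\}$. Take $U_n$ of radius less than $1/n$, with closure in $U_{n-1}$, and so small that (1.5) also holds for $j=n$. This completes the induction.

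The points $x_n$ converge to some $z\in\bigcap U_n$, and there is $\phi\in\mathcal T$ with $\operatorname{Lip}(\phi-\phi_n)'\le\varepsilon_n/3$ for all $n\ge0$. Passing to the limit in (1.5), we get
$$R_{f+\phi-q_j}(z,\cdot)\ge0\ \text{ on }U_j,\qquad j\ge0.\tag{1.7}$$
Hence, for every $n\ge1$, $(z,\phi,q_n)\in\mathcal S_n$ and
$$V_n(z,\phi,q_n)>\sup V_n-\gamma_n.\tag{1.8}$$

*Claim:* The function $u_n=R_{f+\phi-q_n}(z,\cdot)$ satisfies $\limsup_{t\downarrow0}t^{-2}u_n(z+te_n)\le1/n$.

Suppose not. Apply Lemma 1.4 to $f+\phi-q_n$ on a ball $B[z,r]\subset U_n$, obtaining $y,\psi,p$. We show that $(y,\phi+\psi,q_n+p)\in\mathcal S_n$ when $y$ is close enough to $z$.

First,
$$\operatorname{Lip}(\phi+\psi-\phi_{n-1})'\le\varepsilon_{n-1}/3+\varepsilon_{n-1}/2<\varepsilon_{n-1}.$$
Together with a), this shows that the triple is a contact. It remains to check (1.6). Let $j<n$ and $w\in U_j$. If $w\in B[z,r]$, then a) and $q_n\ge q_j$ give $R_{f+\phi+\psi-q_j}(y,w)\ge0$.

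For $w\notin B[z,r]$, use the identity
$$R_g(y,w)=R_g(z,w)-R_g(z,y)-(g'(y)-g'(z))[w-y]$$
with $g=f+\phi-q_j$. By (1.7), $R_g(y,w)\ge-C\|y-z\|$, where $C$ does not depend on $y$ or $w$. If $\|y-z\|<r/2$, then b) gives
$$R_\psi(y,w)\ge\gamma_n\min\{(r/2)^2,(r/2)^3\}.$$
The sum of the two remainders is therefore nonnegative for $y$ close to $z$, and (1.6) holds.

By c), the value of $V_n$ at the new contact is at least $V_n(z,\phi,q_n)+\gamma_n$. This contradicts (1.8) and proves the claim.

*Differentiability at $z$.* Let $A_n$ be the symmetric bilinear form of $q_n$. The forms $q_n$ increase and are uniformly bounded, so $A_n$ converges pointwise to a bounded symmetric form $A\ge0$. By the Cauchy–Schwarz inequality,
$$\|(A-A_n)[v,\cdot]\|^2\le\tfrac M2(A-A_n)[v,v]\to0.\tag{1.9}$$

The function $u_n$ is nonnegative on $U_n$, $u_n'(z)=0$, and $u_n'$ is $2M$-Lipschitz. For $w$ near $z$, $\|v\|=1$ and $\tau=u_n'(w)[v]/(2M)$, we have $|\tau|\le\|w-z\|$ and
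$$0\le u_n(w-\tau v)\le u_n(w)-\frac{(u_n'(w)[v])^2}{4M}.$$
Thus $\|u_n'(w)\|^2\le4Mu_n(w)$. The claim now yields
$$\limsup_{t\downarrow0}\Big\|\frac{(f+\phi)'(z+te_n)-(f+\phi)'(z)}t-2A_n[e_n,\cdot]\Big\|\le2\sqrt{M/n}.$$

Fix $e\in S$ and let $n\to\infty$ through the indices with $e_n=e$. By (1.9), the difference quotient in the direction $e$ converges in norm to $2A[e,\cdot]$. The Lipschitz property extends this to every direction. Therefore $z\in G(f+\phi)=G(f)$ and $f''(z)=2A-\phi''(z)$. Since $A\ge0$ and $\|\phi''(z)\|\le\varepsilon$, the theorem follows. ∎

**Corollary 1.6** *Let $f$ be $C^{1,1}$ near $y$, let $Y\subset E$ be a closed subspace of finite codimension, and let $\varepsilon>0$. Suppose that $R_f(y,y+v)\ge-\varepsilon\|v\|^2$ for all small $v\in Y$. Then every neighbourhood of $y$ contains a point $z\in G(f)$ with*
$$f''(z)[v,v]\ge-(1+3\nu)\varepsilon\|v\|^2\qquad\forall v\in Y.$$

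**Proof.** Let $\Pi$ be a bounded projection onto $Y$. For small $v\in E$ and some constant $C$, the Lipschitz property of $f'$ gives
$$R_f(y,y+v)\ge-\varepsilon\|v\|^2-C\|v\|\,\|v-\Pi v\|.$$
Since $I-\Pi$ has finite rank, there is a quadratic form $p\ge0$, vanishing on $Y$, such that $R_f(y,y+v)+p(v)\ge-2\varepsilon\|v\|^2$ for small $v$.

For small $r>0$ put
$$g(v)=R_f(y,y+v)+p(v)+3\varepsilon r^2N(v/r).$$
Then $g(0)=0$, and $g(v)\ge\varepsilon r^2$ when $\|v\|=r$. By Proposition 1.2, a linear perturbation of $g$ has a local minimum in $B(0,r)$. Theorem 1.5 gives $v_1\in G(g)\cap B(0,r)$ with $g''(v_1)\ge-\varepsilon\|\cdot\|^2$. The point $z=y+v_1$ has the required property. ∎

The geometric assumption in Theorem 1.5 cannot be dropped. The following example is in the spirit of the nondifferentiability examples of [5].

**Example 1.7** Let $1\le p<2$ and $E=\mathbf R\times\ell_p$, which is isomorphic to $\ell_p$. Take an even nonnegative $\theta\in C_c^\infty(\mathbf R)$ with $\theta(u)=2-u^2$ on $[-1,1]$. Define $\Theta(\alpha,u)=\alpha^2\theta(u/\alpha)$ for $\alpha\ne0$, and $\Theta(0,u)=0$. This function is 2-homogeneous and smooth off the origin, so its gradient is Lipschitz. With $a_n=n^{-1/p}$, put
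$$f(s,x)=s_+^2+\sum_n\Theta(a_ns,x_n).$$
The map $(s,x)\mapsto\{(a_ns,x_n)\}_n$ is bounded into $\ell_2(\mathbf R^2)$. Hence $f$ is $C^{1,1}$, and $f\ge0=f(0)$.

Since $f(s,x)-f(-s,x)=s|s|$, no point $(0,x)$ belongs to $G(f)$. If $s\ne0$, then $|x_n|<a_n|s|$ for some $n$, because $\{a_n\}\notin\ell_p$. The second derivative along the $n$-th unit vector is then $-2$. Thus every Hessian of $f$ takes the value $-2$ at a unit vector.

Composing with a projection gives a counterexample in every space containing a complemented copy of $\ell_p$, in particular in $L_p(0,1)$.

Even in Hilbert space, the positive measure conclusion of Jensen's lemma has no Gaussian analogue.

**Example 1.8** Let $E=\mathbf R\times L_2(0,1)$, $\eta\in L_2\setminus L_\infty$ and
$$f(s,x)=\int_0^1\big(1-\cos(x(\tau)-s^2\eta(\tau))\big)\,d\tau.$$
This $C^{1,1}$ function has a minimum at $0$. Testing in the directions $(0,v)$ shows that every point with $f''\ge-\frac13\|\cdot\|^2$ lies in the closed set
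$$W=\{(s,x):\cos(x-s^2\eta)\ge-\tfrac13\text{ a.e.}\}.$$

Suppose that $(s,x+sv)\in W$ for all $s$ in a bounded set $S$ of positive measure. By Fubini's theorem, there are $\tau_n$ with $|\eta(\tau_n)|\to\infty$ such that the phases $\varphi_n(s)=x(\tau_n)+sv(\tau_n)-s^2\eta(\tau_n)$ satisfy $\cos\varphi_n\ge-\frac13$ a.e. on $S$. Van der Corput's lemma, together with approximation of $S$ by finite unions of intervals, gives $\int_S\cos(j\varphi_n)\,ds\to0$ for $j=1,2$. This contradicts
$$0\le(1-\cos\varphi_n)(1+3\cos\varphi_n)=-\tfrac12+2\cos\varphi_n-\tfrac32\cos2\varphi_n.$$
So $W$ is null on every line transversal to the hyperplane $s=0$. It is therefore null for every nondegenerate Gaussian measure.

## 2 Necessary optimality conditions.

We turn to the problem
$$\mathrm{P}(E)\qquad f_0(x)\to\min,\qquad f_i(x)\le0\ \ (1\le i\le m),\qquad g_j(x)=0\ \ (1\le j\le k),$$
whose data are $C^{1,1}$ near a feasible point $x_0$. Inactive constraints are discarded and $f_0(x_0)$ is subtracted from $f_0$. Thus the map $\Phi=(f_0,\dots,f_m,g_1,\dots,g_k)$ vanishes at $x_0$.

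Give $\mathbf R^{m+1}\times\mathbf R^k$ its Euclidean norm, and put $Q=(-\infty,0]^{m+1}\times\{0\}$. For $\omega=(\lambda,\mu)$ the Lagrangian is $\mathcal L_\omega=\langle\omega,\Phi\rangle$. Set
$$\Lambda_0(x_0)=\{\omega=(\lambda,\mu):\ |\omega|=1,\ \lambda\ge0,\ \mathcal L_\omega'(x_0)=0\},$$
$$K(x_0)=\{h:\Phi'(x_0)h\in Q\},\qquad C(x_0)=\operatorname{Ker}\Phi'(x_0).$$

**Definition 2.1** *A multiplier $\omega\in\Lambda_0(x_0)$ is uniform if, for every $\varepsilon>0$, there are a point $z\in G(\mathcal L_\omega)\cap B(x_0,\varepsilon)$ and a closed subspace $Y\subset C(x_0)$, of codimension at most $m+k$ in $E$, such that*
$$\mathcal L_\omega''(z)[v,v]\ge-\varepsilon\|v\|^2\qquad\forall v\in Y.$$
*The set of uniform multipliers is denoted by $\Lambda_u(x_0)$.*

The subspace may depend on $\varepsilon$. Only the Lagrangian, and not each of the data, is required to be twice differentiable at $z$. If the derivatives of the constraints at $x_0$ are linearly independent, then necessarily $Y=C(x_0)$.

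**Lemma 2.2** *Let $E$ be separable and 2-smooth, with a norm as in Definition 1.1, and let $x_0=0$ be a local minimum of $\mathrm P(E)$. There are $c,t_0>0$ with the following property. For $0<t<t_0$ and $h\in K(0)$ with $\|h\|\le1$, one can find a unit vector $\omega=(\lambda,\mu)$ with $\lambda\ge0$, a point $y$, and a closed subspace $Y$ of codimension at most $m+k$, such that*
$$\|y\|+\|\mathcal L_\omega'(0)\|+\|\Phi'(0)|_Y\|\le c\sqrt t,\tag{2.1}$$
$$R_{\mathcal L_\omega}(0,th)\ge-ct^3,\tag{2.2}$$
$$R_{\mathcal L_\omega}(y,y+v)\ge-ct\|v\|^2\quad\text{for all small }v\in Y.\tag{2.3}$$

**Proof.** The constants in the symbols $O(\cdot)$ below do not depend on $t$ or $h$. Choose $r\le1$ so that $0$ solves the problem on $B[0,r]$ and $\Phi'$ is Lipschitz near this ball. Let $\iota=(1,0,\dots,0)$ and $b=\Phi(th)+t^3\iota$, so that $|b|=O(t)$. On $B[0,r]$ define
$$\chi(x)=\inf\{\alpha\ge0:\ \Phi(x)+t^3\iota-\alpha b\in Q\}.$$
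The infimum is attained when finite, and $\chi$ is lower semicontinuous. We have $\chi(th)\le1$. Also $\chi>0$ everywhere, by the minimality of $0$.

By Proposition 1.2, there is $a\in E^*$ with $\|a\|\le t^2$ such that $t^2\chi+\pi$, where $\pi=t\|\cdot\|^2+a$, attains its minimum at some $\bar x$. Comparison with $th$ gives $\|\bar x\|\le2\sqrt t$, which is less than $r$ for small $t$. Put
$$\alpha(x)=\chi(\bar x)-t^{-2}(\pi(x)-\pi(\bar x)),\qquad\Psi(x)=\Phi(x)+t^3\iota-\alpha(x)b.$$
Then $\alpha\le\chi$ on $B[0,r]$ and $\Psi(\bar x)\in Q$.

Let $\beta=\chi(\bar x)/3$, and choose a closed ball $V\subset B(0,r)$ centred at $\bar x$ on which $\alpha\ge2\beta$. The set $D=Q-[0,\beta]b$ is closed and convex. For $x\in V$ and $0<s\le\beta$ we have
$$\Psi(x)+sb\notin D.\tag{2.4}$$
Otherwise a number $\alpha(x)-s-\beta'\in[0,\chi(x))$, with $0\le\beta'\le\beta$, would be admissible in the definition of $\chi(x)$.

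Apply Proposition 1.2 again. There are $a_s\in E^*$ with $\|a_s\|\le s$, and $y_s\in V$, such that $y_s$ minimizes on $V$ the function
$$\operatorname{dist}(\Psi(\cdot)+sb,D)+\zeta_s,\qquad\zeta_s=t\|\cdot-\bar x\|^2+a_s.$$
Let $d_s=\operatorname{dist}(\Psi(y_s)+sb,D)$, which is positive by (2.4). Comparison with $\bar x$ shows that $y_s\to\bar x$ and $d_s\to0$ as $s\downarrow0$.

Write $\Psi(y_s)+sb=p_s+d_s\omega_s$, where $p_s$ is the nearest point of $D$. Then $|\omega_s|=1$, $p_s\to\Psi(\bar x)$, and $\langle\omega_s,p-p_s\rangle\le0$ for all $p\in D$. Since $p_s+Q\subset D$, the first $m+1$ coordinates of $\omega_s$ are nonnegative. Taking $p=\Psi(\bar x)-\beta b$ gives $\liminf_{s\downarrow0}\langle\omega_s,b\rangle\ge0$.

Fix $s\le t$ so small that $y_s$ is interior to $V$, $\|y_s-\bar x\|\le\sqrt t$, and $\langle\omega_s,b\rangle\ge-t^3$. From now on we omit the index $s$. As $\langle\omega,\Phi'(0)h\rangle\le0$,
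$$-t^3\le\langle\omega,b\rangle\le R_{\mathcal L_\omega}(0,th)+t^3=O(t^2).$$
This proves (2.2) and shows that $\theta=t^{-2}\langle\omega,b\rangle$ is $O(1)$. Also $\|y\|\le3\sqrt t$ and $\|\pi'(y)\|=O(t^{3/2})$. Hence
$$\Psi'(y)=\Phi'(0)+O(\sqrt t),\qquad\langle\omega,\Psi\rangle=\mathcal L_\omega+\theta\pi+\text{const}.\tag{2.5}$$

Let $w=\Psi(y+v)-\Psi(y)$, and let $w^\perp$ be its component orthogonal to $\omega$. For small $v$,
$$\operatorname{dist}(\Psi(y+v)+sb,D)\le|d\omega+w|\le d+\langle\omega,w\rangle+|w^\perp|^2/d.$$
The minimality of $y$ therefore implies
$$\langle\omega,w\rangle+\zeta(y+v)-\zeta(y)+|w^\perp|^2/d\ge0.\tag{2.6}$$
Its first-order consequence is $\langle\omega,\Psi\rangle'(y)=-\zeta'(y)=O(t)$.

Define $Y=\{v:\Psi'(y)v\in\mathbf R\omega\}$. This subspace has codimension at most $m+k$, and $\|\Psi'(y)|_Y\|=O(t)$. Now (2.1) follows from (2.5).

For $v\in Y$, $|w^\perp|$ is bounded by a multiple of $\|v\|^2$. Thus $|w^\perp|^2/d\le t\|v\|^2$ when $v\in Y$ is small enough. By (2.5) and (2.6),
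$$R_{\mathcal L_\omega+\theta\pi+\zeta}(y,y+v)\ge-t\|v\|^2$$
for these $v$. Since $\operatorname{Lip}(\theta\pi+\zeta)'=O(t)$, we obtain (2.3). ∎

We can now prove the main result.

**Theorem 2.3** *Let $E$ be a separable 2-smooth Banach space, and let $x_0$ be a local minimum of $\mathrm P(E)$. Then $\Lambda_u(x_0)\ne\emptyset$, and the following hold.*

*a) If $0<t_n\to0$ and $h_n\in K(x_0)$, $\|h_n\|\le1$, then there is $\omega\in\Lambda_u(x_0)$ with*
$$\limsup_{n\to\infty}t_n^{-2}\mathcal L_\omega(x_0+t_nh_n)\ge0.$$

*b) For every $h\in K(x_0)$ there are $(\lambda,\mu)\in\Lambda_u(x_0)$, $L_i\in\partial^2f_i(x_0)$ and $M_j\in\partial^2g_j(x_0)$ such that*
$$\sum_{i=0}^m\lambda_iL_i[h,h]+\sum_{j=1}^k\mu_jM_j[h,h]\ge0.\tag{2.7}$$

**Proof.** a) Assume $x_0=0$. For large $n$, Lemma 2.2 applied to $(t_n,h_n)$ gives $\omega_n,y_n,Y_n$. Pass to a subsequence along which $\omega_n\to\omega$. By (2.1), $\omega\in\Lambda_0(0)$.

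If $l$ is a Lipschitz constant of $\Phi'$ near $0$, then for small $x$ and $v$
$$|R_{\mathcal L_\omega}(x,x+v)-R_{\mathcal L_{\omega_n}}(x,x+v)|\le l\,|\omega-\omega_n|\,\|v\|^2.$$
Together with (2.2), this proves the inequality in a). Together with (2.3) and Corollary 1.6, it gives points $z_n\in G(\mathcal L_\omega)$ with $z_n\to0$, and numbers $\delta_n\to0$, such that
$$\mathcal L_\omega''(z_n)[v,v]\ge-\delta_n\|v\|^2\qquad\forall v\in Y_n.\tag{2.8}$$

It remains to move $Y_n$ into $C(0)$. Let $\Pi$ be a bounded projection onto $C(0)$. The operator $I-\Pi$ factors through $\Phi'(0)$, so (2.1) gives $\|(I-\Pi)|_{Y_n}\|\to0$. For large $n$, the map $\Pi|_{Y_n}$ is therefore an isomorphic embedding into $E$. It differs from the inclusion of $Y_n$ by an operator of finite rank, so the two have the same Fredholm index. Hence $\Pi Y_n$ is closed and has the same codimension in $E$ as $Y_n$.

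The forms $\mathcal L_\omega''(z_n)$ are uniformly bounded. Thus (2.8) holds on $\Pi Y_n$ with another sequence $\delta_n\to0$, and $\omega$ is uniform. The choice $h_n=0$ shows that $\Lambda_u(0)\ne\emptyset$.

b) We may assume $\|h\|\le1$. Apply a) with $h_n=h$ and $t_n=1/n$. Choose a subsequence which realizes the upper limit and along which all the bounded quotients
$$2t_n^{-2}R_{f_i}(x_0,x_0+t_nh),\qquad2t_n^{-2}R_{g_j}(x_0,x_0+t_nh)$$
converge. By (1.1), their limits have the form $L_i[h,h]$ and $M_j[h,h]$. Since $\mathcal L_\omega(x_0+t_nh)=R_{\mathcal L_\omega}(x_0,x_0+t_nh)$, we obtain (2.7). ∎

**Corollary 2.4** *Let $E$ be any Banach space with separable dual, let $x_0$ be a local minimum of $\mathrm P(E)$, and let $h\in K(x_0)$. Let $T$ be a bounded operator from a separable 2-smooth space $Z$ into $E$, whose range is dense and contains $h$. Then (2.7) holds for some $L_i\in\partial^2f_i(x_0)$, $M_j\in\partial^2g_j(x_0)$ and some $(\lambda,\mu)\in\Lambda_0(x_0)$ which is uniform at $0$ for the problem on $Z$ with data $\Phi(x_0+T\cdot)$.*

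**Proof.** The origin is a local minimum of the problem on $Z$. Because $T$ has dense range, the two problems have the same set $\Lambda_0$. A preimage of $h$ is a critical direction for the new problem. Apply Theorem 2.3 a) to a positive multiple of it, and use (1.1) in $E$ as in the proof of b). ∎

Such an operator $T$ always exists, with $Z=\ell_2$. If the equality constraints have a surjective derivative, then $\lambda\ne0$, and the multiplier can be rescaled so that $\sum\lambda_i=1$. Thus Corollary 2.4 contains [7, Theorem 2.4].

When the multiplier is unique, one sequence of Hessians handles the critical direction and the whole critical subspace together.

**Theorem 2.5** *Under the assumptions of Theorem 2.3, suppose that $\Lambda_u(x_0)=\{\omega\}$. This is the case if the derivatives of the active constraints at $x_0$ are linearly independent. Then for every $h\in K(x_0)$ there are $z_n\in G(\mathcal L_\omega)$ with $z_n\to x_0$ and*
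$$\mathcal L_\omega''(z_n)[v,v]\ge-\tfrac1n\|v\|^2\qquad\forall v\in C(x_0)+\mathbf Rh.$$

**Proof.** Linear independence leaves at most one element in $\Lambda_0(x_0)$, which justifies the second sentence.

Assume $x_0=0$, take a norm as in Definition 1.1, and fix $\varepsilon>0$. By Theorem 2.3 a) and uniqueness, for all sufficiently small $r>0$,
$$\mathcal L_\omega(v)\ge-\varepsilon\|v\|^2\qquad\forall v\in K(0)\cap B[0,r].$$
If $h\in C(0)$, apply Corollary 1.6 with $y=0$ and $Y=C(0)$.

Otherwise put $Y=C(0)+\mathbf Rh$. Let $s\in Y^*$ vanish on $C(0)$, with $s(h)=1$. The half-ball $W=\{v\in Y:s(v)\ge0,\ \|v\|\le r\}$ lies in $K(0)$. The function
$$J(v)=\mathcal L_\omega(v)+2\varepsilon\|v\|^2-\varepsilon r\,s(v)/\|s\|$$
is nonnegative on the boundary of $W$ in $Y$, and $J(th)<0$ for small $t>0$.

By Proposition 1.2, a linear perturbation of $J$ attains its minimum on $W$ at a point $y$ interior to $W$ in $Y$. Hence $R_{\mathcal L_\omega}(y,y+v)\ge-c\varepsilon\|v\|^2$ for small $v\in Y$, where $c$ is a Lipschitz constant of the derivative of $\|\cdot\|^2$. Corollary 1.6 completes the proof, since $\varepsilon$ and $r$ can be taken arbitrarily small. ∎

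Finally, we show that the existence of a uniform multiplier is not implied by positivity of the generalized Hessians.

**Example 2.6** Let $E=\ell_2$, with coordinates $\xi_0,\xi_1,\dots$ and unit vectors $e_0,e_1,\dots$, and let $m=k=0$. Take $\theta\in C_c^\infty(-1,2)$ with $\theta=1$ on $[0,1]$. For $0<\|x\|<\exp(-3)$ put $\tau(x)=\log\log(1/\|x\|)$ and
$$f(x)=\|x\|^2+(\xi_0)_+^2-2\sum_{n\ge1}\theta(\tau(x)-n)\,\xi_n^2.$$
Set $f(0)=0$.

At most three terms of the sum are nonzero at any point. Both $\|x\|\,\|\tau'(x)\|$ and $\|x\|^2\|\tau''(x)\|$ tend to zero as $x\to0$. It follows that $f$ is $C^{1,1}$, $f'(0)=0$, and $G(f)$ consists of the points of the domain with $\xi_0\ne0$. As $z\to0$ in $G(f)$,
$$f''(z)[v,v]=2\|v\|^2+2\cdot\mathbf 1_{\{\xi_0(z)>0\}}v_0^2-4\sum_{n\ge1}\theta(\tau(z)-n)v_n^2+o(1)\|v\|^2,$$
uniformly in $v$.

For each fixed $v$ the sum tends to zero. Hence every $L\in\partial^2f(0)$ satisfies $L[v,v]\ge2\|v\|^2$. The necessary condition of [7] therefore holds. So does the hypothesis of [7, Theorem 2.5], which guarantees a strict local minimum on every finite-dimensional subspace.

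However, for $n=\lfloor\tau(z)\rfloor$ we have $f''(z)[e_n,e_n]\to-2$ as $z\to0$. Thus $\Lambda_u(0)=\emptyset$, and Theorem 2.3 shows that $0$ is not a local minimum.
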